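# What Is Reordering Worth? The Batch Complexity of Cascading Bandits under Display Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading bandit, the order of a list affects what the learner observes but not what it earns. We ask how many batches the freedom to reorder saves. The learner must choose its lists from a given family, called a display rule, and must attain first-order regret $\widetilde{\mathcal O}(1+\sqrt{qT})$, where $q$ is the unknown no-click probability of the best list. We determine the required number of adaptive batches, up to a constant factor, for every display rule. It is either $\Theta(\log\log T)$ or $\Theta((\log T/\log\log T)^{1/d})$ for a positive integer $d$, and every $d$ occurs. Linear programs determine $d$, and one algorithm is optimal for all rules. A fixed display order requires $\Theta(\log T/\log\log T)$ batches, as does an ordinary multi-armed bandit. Allowing one item to be moved to the first position reduces this to $\Theta(\log\log T)$. For precedence constraints, we give $d$ in closed form.

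## 1 Introduction

A cascading bandit shows each user an ordered list of $K$ out of $L$ items (Kveton et al., 2015a; Combes et al., 2015). The user clicks the first attractive item and examines nothing after it. All orderings of a set are equally likely to produce a click, so the order serves only to gather information.

Anonymous (2026) introduced a batched version of this model. Both algorithms in that paper rotate items through the first position. In one of its ablations, on an instance with high attraction probabilities, removing the rotation raises the mean batch count from about 280 to about 3,000. This is evidence about one algorithm. The lower bound in that paper uses $K=1$, where there is nothing to reorder.

We ask whether *every* learner needs more batches when reordering is restricted, and how many more. Such restrictions arise when a platform sorts results by price or date, or pins some items above others. We model them by an arbitrary family $\mathcal D$ of permitted lists.

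Worst-case regret cannot distinguish these families. If each list is treated as an arm, $\mathcal O(\log\log T)$ batches give regret $\widetilde{\mathcal O}(\sqrt T)$ for any fixed $\mathcal D$ (Gao et al., 2019). However, order matters most when clicks are frequent and later positions are rarely seen. In that regime, $\sqrt T$ can far exceed the total loss $qT$ of the best list. We therefore use the standard first-order refinement, which replaces $\sqrt T$ by $1+\sqrt{qT}$. Table 1 shows the resulting batch counts.

**Table 1:** Adaptive batches necessary and sufficient for regret $(1+\sqrt{qT})\log^cT$, for any fixed $c\ge3$.

| Display rule | Number of batches |
|---|---|
| $K=1$ (multi-armed bandit) | $\Theta(\log T/\log\log T)$ |
| Fixed order, any $K$ | $\Theta(\log T/\log\log T)$ |
| $d\ge2$ items pinned in order above $d$ free items, $K=d+1$ | $\Theta((\log T/\log\log T)^{1/d})$ |
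| Fixed order with first-position rotation, $K\ge2$ | $\Theta(\log\log T)$ |
| Unrestricted, $K\ge2$ | $\Theta(\log\log T)$ |

The intuition is as follows. An item that was clicked in all of its $n$ observations is known to fail with probability at most about $1/n$. A list of such items can safely be shown about $\prod_j n_j$ times, and its first item receives all of these observations. One batch therefore adds the log-counts of the later items to the log-count of the first. If two items can each stand behind the other, their log-counts double in each batch. Along a chain of $d$ items, they grow like a polynomial of degree $d$.

The paper makes three contributions:

- We propose Batched Cascade Budgeted Exploration (BC-BE), which attains first-order regret under any display rule (Theorem 1).
- We prove a matching batch-count lower bound for every rule. This classifies all rules by one parameter $d\in\{1,2,\dots,\infty\}$ (Theorems 2 and 3).
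- We show that first-position rotation gives an exponential saving in batches, and we compute $d$ for all precedence constraints (Theorems 4 and 5).

## 2 Related Work

For sequential cascading bandits, Kveton et al. (2015a) prove gap-dependent bounds, and Vial et al. (2022) establish the minimax rate $\widetilde\Theta(\sqrt{LT})$ when $L$ is large relative to $K$. Kveton et al. (2015b) allow general families of feasible lists. The idea of exploring cheaply by placing an uncertain item ahead of good ones appears in Combes et al. (2015). Our analysis concerns how this saving compounds across batches. First-order bounds are well established without batching (Allenberg et al., 2006; Neu, 2015). Bhaskara et al. (2023) obtain large gains from probing several arms, but their comparator is a single arm, whereas ours is the best list.

In batched multi-armed bandits, near-minimax regret takes $\Theta(\log\log T)$ batches, and near-optimal gap-dependent regret takes $\Omega(\log T/\log\log T)$ (Perchet et al., 2016; Gao et al., 2019). Anonymous (2026) obtains logarithmic gap-dependent regret for cascades with $\mathcal O(\log T)$ batches and transfers the latter lower bound through $K=1$. These guarantees do not scale with $q$, and they do not separate ordering constraints. Jiang & Ma (2025) study the batch cost of adapting to an unknown margin parameter. Our overhead is analogous to their regret inflation, and their answer is also given by an optimization problem, with a threshold at $\log\log T$ batches. Our classification is in the spirit of those for partial monitoring and feedback graphs (Bartók et al., 2014; Alon et al., 2015), which classify regret rather than batch counts.

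## 3 Preliminaries

### 3.1 Problem Setup

Item $i\in[L]$ has attraction probability $\mu_i$ and *miss probability* $\varepsilon_i=1-\mu_i$. For a vector $x$ and a set or list $S$, write
$$x[S]:=\prod_{i\in S}x_i,\qquad x(S):=\sum_{i\in S}x_i .$$
A *display rule* is a family $\mathcal D$ of ordered lists of $K$ distinct items, where $1\le K<L$. In round $t$, the learner shows $A_t\in\mathcal D$. The outcomes through the first click are observed, or all $K$ outcomes if there is no click. Define
$$q=q(\varepsilon):=\min_{A\in\mathcal D}\varepsilon[A],\qquad \Delta(A):=\varepsilon[A]-q,\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\Delta(A_t).$$

We use the adaptive grids of Anonymous (2026). A policy, which may be randomized, starts with one free observation of each item. It chooses the length and all lists of each batch from the feedback of earlier batches. The batch endpoints are $0=t_0\le t_1\le\dots\le t_M=T$.

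A policy has *overhead* $\Lambda$ if
$$\mathbb E[\mathrm{Reg}(T)]\le\Lambda\big(1+\sqrt{qT}\big)\quad\text{for every }\varepsilon. \tag{1}$$
Let $M^\star(\mathcal D,T,\Lambda)$ be the least $M$ such that some policy with overhead $\Lambda$ always uses at most $M$ batches.

### 3.2 Assumptions

Outcomes are independent across items and rounds. Every item belongs to some list in $\mathcal D$. We allow $\varepsilon\in[0,1]^L$. Both sides of (1) are continuous in $\varepsilon$, so restricting to $(0,1)^L$ would change nothing. Constants in asymptotic notation may depend on $\mathcal D$, and hence on $L$ and $K$, unless stated otherwise.

### 3.3 The Degree of a Display Rule

Let $U\subseteq[L]$. A list $A$ that meets $U$ splits as $(A^-,i,A^+)$, where $i$ is its first item in $U$. We call $i$ its *head* and $A^+$ its *tail*.

**Definition 1 (Stall).** For $k\ge1$, a *$k$-stall of height $\theta$* consists of a nonempty set $U\subseteq[L]$, a list $B\in\mathcal D$, vectors $0\le y\le z$ in $\mathbb R^L$, and a number $\xi\ge0$, such that:

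- **(S1)** $z_i\ge y_i+k\big(1+z(A^+)+\xi\mathbf 1\{U\subseteq A\}\big)$ for every $A\in\mathcal D$ that meets $U$, where $i$ is its head;
- **(S2)** $z(A)\le\theta$ for every $A\in\mathcal D$;
- **(S3)** $y(B)\ge\theta-\xi$.

Let $\Phi(k)$ be the least height of a $k$-stall, with $\Phi(k)=\infty$ if there is none.

Informally, $U$ contains the items that might never miss. The vectors $y$ and $z$ record, on a logarithmic scale, how reliable each item is known to be before and after $k$ batches. On the same scale, $\theta$ is the horizon and $\xi$ bounds the loss of the best list. A stall says that $k$ batches of the fastest safe learning certify no list for more than the horizon.

**Lemma 1 (Degree).** *The function $\Phi$ is nondecreasing, and $\Phi(k)\ge k$. Either $\Phi(k)=\Theta(k^d)$ for a positive integer $d$, or $\Phi(k)=\infty$ for all large $k$.*

We call $d=d(\mathcal D)$ the *degree* of the rule, and set $d=\infty$ in the second case. The proof is in Appendix A.1.

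## 4 BC-BE for Adaptive Grids

BC-BE takes a parameter $g\in[2,T)$. Define
$$\beta:=\log(4LT^2),\quad \lambda:=600K^2\beta g,\quad \theta:=\log_gT,\quad b:=\lceil\log_2\theta\rceil+1,$$
$$\kappa:=\min\{k\in\{1,2,\dots\}:\Phi(k)>\theta\},\qquad \bar M:=L(L+2)\kappa+(L+1)b+1 .$$

For each item, the algorithm keeps an observation count $N_i$, a miss count $F_i$, and a confidence interval $[l_i,u_i]$ for $\varepsilon_i$. An item is *measured* once $F_i\ge64K^2\beta$. The *allowance* of a list is the number of rounds for which it stays within a regret budget on every plausible instance:
$$H(A):=\inf_{l\le\varepsilon'\le u}\ \frac{\lambda\big(1+\sqrt{q(\varepsilon')T}\big)}{\varepsilon'[A]-q(\varepsilon')} . \tag{2}$$
Division by zero and an empty infimum both give $\infty$. Let $A_{<i}$ denote the items ahead of $i$ in $A$. For each item, BC-BE plays the list that promises the most observations of that item within its allowance.

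**Algorithm 1: BC-BE**

**Input:** $\mathcal D,T,g$. **Initialize:** $N_i,F_i,l_i\leftarrow0$ and $u_i\leftarrow1$. Discard the free observations.

For $m=1,2,\dots$, until round $T$ is reached:

1. Compute all allowances by (2).
2. If $\max_AH(A)\ge T$ or $m=\bar M$, play a list of largest allowance in all remaining rounds and stop.
3. For each item $i$, choose a list $A\ni i$ that maximizes $H(A)\,l[A_{<i}]$. Schedule a block of $\lceil H(A)\rceil$ rounds of this list.
4. Execute the $L$ blocks as one batch, truncated at round $T$. Update $N_i$ and $F_i$.
5. For each $i$ with $N_i>0$, set $u_i\leftarrow\min\{u_i,(\sqrt{F_i}+\sqrt\beta)^2/N_i\}$. For each measured $i$, set $l_i\leftarrow(\sqrt{F_i}-\sqrt\beta)^2/N_i$.

### 4.1 Regret and Batch Analysis of BC-BE

**Theorem 1 (BC-BE regret and batch count).** *For every display rule, Algorithm 1 uses at most $\bar M$ batches and satisfies*
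$$\mathbb E[\mathrm{Reg}(T)]\le 2L\bar M\lambda\big(1+\sqrt{qT}\big).$$

*Proof sketch.* The allowances control the regret of each block, so it suffices to show that some allowance reaches $T$ in time. While the set of unmeasured items stays fixed and nonempty, the quantities $\log_g(1/u_i)$ obey a linear growth inequality (Lemma 3). A long period of this kind would produce a $\kappa$-stall of height $\theta$, which does not exist (Lemma 4). Once all items are measured, at most $b$ more batches of exploration are needed (Lemma 5). See Appendix A.2. □

### 4.2 Batch-Count Lower Bound

**Theorem 2 (Lower bounds for every rule).** *Consider a policy with at most $M$ adaptive batches, and let $C,\Lambda\ge1$.*

*(a) If its expected number of rounds without a click is at most $C(1+qT)$ on every instance, and $\Phi(M)<\infty$, then*
$$T\le\big(6\cdot4^K|\mathcal D|\,MC\big)^{2\Phi(M)+1}.$$

*(b) If its expected regret is at most $2\Lambda\sqrt T$ on every instance, then* $T\le(2^{K+7}M^2\Lambda)^{2^{M+1}}$.

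*Proof sketch.* For (a), a stall defines an instance on which the items of $U$ never miss. The learner cannot exclude miss probabilities comparable to the inverses of their observation counts. This limits how often it can play each list, which in turn limits the next counts. Part (b) adapts the endpoint-crossing argument of Gao et al. (2019). See Appendix A.3. □

Part (a) assumes much less than (1). It applies even to a learner that only seeks to be within a factor $C$ of the optimal loss.

### 4.3 Classification of Display Rules

**Theorem 3 (Batch complexity).** *Fix a display rule of degree $d$. For all sufficiently large $T$ and all $\Lambda\in[\log^3T,\sqrt T]$, put $\tau:=\log T/\log\Lambda$. Then*
$$M^\star(\mathcal D,T,\Lambda)=\begin{cases}\Theta(\tau^{1/d}),&d<\infty,\\ \Theta(\log\tau),&d=\infty.\end{cases}$$
*BC-BE with $g=\Lambda^{1/4}$ attains this bound.*

Appendix A.4 derives this from Theorems 1 and 2.

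## 5 Rotation and Precedence Constraints

### 5.1 First-Position Rotation

Let $\mathcal D_{\rm fix}$ contain the lists sorted by item index. Let $\mathcal D_{\rm rot}$ contain the lists whose first item is arbitrary and whose remaining items are sorted. The two rules offer the same sets, with the same rewards and the same $q$.

**Theorem 4 (Value of rotation).** *For every $K$, $d(\mathcal D_{\rm fix})=1$. If $K\ge2$, every rule containing $\mathcal D_{\rm rot}$ has $\Phi(2)=\infty$, and hence degree $\infty$.*

Rotation thus reduces the batch count from $\Theta(\tau)$ to $\Theta(\log\tau)$. Further freedom to reorder saves at most a constant factor. Taking $g=2$ in Theorem 1, with $\kappa\le2$, gives an explicit guarantee in the usual model.

**Corollary 1 (Unrestricted cascading bandits).** *For $K\ge2$, BC-BE uses $\mathcal O(L(L+\log\log T))$ batches and has overhead $\mathcal O(K^2L^2(L+\log\log T)\log(LT))$, with universal constants.*

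For $K=1$, no such guarantee is possible, because the only rule is $\mathcal D_{\rm fix}$.

### 5.2 Precedence Constraints

Let $\prec$ be a strict partial order on $[L]$. The rule $\mathcal D_\prec$ contains the lists that show $i$ ahead of $j$ whenever both appear and $i\prec j$. When $i\prec j$, we call $i$ a predecessor of $j$, and $j$ a successor of $i$.

**Theorem 5 (Precedence trichotomy).** *Let $p:=L-K+1$. The degree of $\mathcal D_\prec$ is given by the first case that applies:*

1. *$d=1$ if $K=1$ or some item has at least $K$ predecessors;*
2. *$d=p$ if there is a chain $v_1\prec\dots\prec v_p$ such that $v_p$ has at least $2K-L$ successors;*
3. *$d=\infty$ otherwise.*

Theorems 4 and 5 are proved in Appendix A.5.

**Corollary 2 (Every degree occurs).** *Let $d\ge2$, $L=2d$ and $K=d+1$. Require $1\prec\dots\prec d\prec j$ for every $j>d$, and nothing else. This rule has degree $d$.*

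Indeed, every item has at most $d<K$ predecessors, $p=d$, and $2K-L=2\le d$. Four items and three positions therefore already give batch complexity $\Theta(\sqrt{\log T/\log\log T})$ at polylogarithmic overhead.

**Remark 1 (One exclusion forces degree one).** If two items $v,w$ never appear together, then $d=1$, however freely lists may be ordered. Take $U=\{v\}$, any $B\ni w$, $y_w=z_w=z_v=k$, all other coordinates zero, and $\xi=0$. This is a $k$-stall of height $k$.

## 6 Conclusion

We determined the batch complexity of first-order regret for every display rule. Although order has no effect on reward, control over it can reduce the number of batches exponentially, and partial control produces an infinite hierarchy in between.

The results are asymptotic in $T$ for a fixed rule, and the separating instances have attraction probabilities close to one. We have not optimized the dependence on $L$ and $K$, or the running time of BC-BE, which enumerates $\mathcal D$. The lower bounds also cover static grids, but the upper bound uses adaptive ones. The classification for static grids remains open.

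## References

C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In *ALT*, 2006.

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

Anonymous. Batched cascading bandits. Submission to ICLR 2027, 2026.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *ITCS*, 2023.

R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. In *SIGMETRICS*, 2015.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

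R. Jiang and C. Ma. The adaptivity barrier in batched nonparametric bandits: Sharp characterization of the price of unknown margin. arXiv:2511.03708, 2025.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015a.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. In *NeurIPS*, 2015b.

G. Neu. First-order regret bounds for combinatorial semi-bandits. In *COLT*, 2015.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

## A Technical Analysis

### A.1 Proof of Lemma 1: Existence of the Degree

A $k$-stall is also a $k'$-stall for $k'\le k$, so $\Phi$ is nondecreasing. Some list meets $U$, and its head has $z_i\ge k$. Thus (S2) gives $\Phi(k)\ge k$.

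For each of the finitely many pairs $(U,B)$, minimizing the height is a linear program in the nonnegative variables $(y,z,\xi,\theta)$. Its coefficients are affine in $k$. When it is feasible, its minimum is attained at a vertex, which solves a nonsingular square subsystem of the constraints. By Cramer's rule, every subsystem that is not singular for all $k$ has a solution that is rational in $k$.

The signs of finitely many rational functions decide which of these solutions are feasible and which has the least height. These signs are constant for large $k$. Hence $\Phi$ is eventually infinite or eventually equal to a single rational function. In the latter case, $\Phi(k)=\Theta(k^d)$ for an integer $d$, and $\Phi(k)\ge k$ forces $d\ge1$. □

### A.2 Proof of Theorem 1: BC-BE Upper Bound

For $X\sim\mathrm{Bin}(n,p)$, Chernoff's bound and $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ give
$$\mathbb P\big(|\sqrt X-\sqrt{np}|>\sqrt\beta\big)\le2e^{-\beta}.$$
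Let $\mathcal E$ be the event that $|\sqrt X-\sqrt{np}|\le\sqrt\beta$ for all of the following counts:

- the number of misses in the first $n$ observations of item $i$, for $i\in[L]$ and $n\le T$;
- the number of observations of item $i$ in the block scheduled for $i$, for every fully executed block.

The second count is binomial conditionally on earlier batches, with $p=\varepsilon[A_{<i}]$. There are at most $2LT$ counts, so $\mathbb P(\mathcal E^c)\le1/T$. The four lemmas below hold on $\mathcal E$.

Call a batch *exploratory* if it starts with all allowances below $T$. Every batch other than the last is exploratory and is executed in full. For such a batch, primes denote values after the update. On $\mathcal E$ we have $l\le\varepsilon\le u$, so the choice in Step 3 gives
$$\sqrt{N_i'}+\sqrt\beta\ \ge\ \sqrt{H(A)\,l[A_{<i}]}\qquad\text{for all }A\in\mathcal D,\ i\in A. \tag{3}$$

**Lemma 2 (Measured items).** *If $S$ is a nonempty set of at most $K$ measured items, then*
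$$u[S]\le2\,l[S],\qquad u[S]-l[S]\le7K\varepsilon[S]\sqrt{\beta/\min_{i\in S}F_i}.$$

*Proof.* Let $r:=\sqrt{\beta/\min_{i\in S}F_i}\le1/(8K)$. Each $i\in S$ has $u_i/l_i\le((1+r)/(1-r))^2\le e^{5r}$. Since $e^x\le1+1.4x$ on $[0,5/8]$, we get $u[S]/l[S]\le1+7Kr\le2$. Finally, $l[S]\le\varepsilon[S]$. □

At the start of a batch, let $U$ be the set of unmeasured items, and define
$$x_i:=\log_g(1/u_i),\qquad \Gamma:=\log_g\big(q(u)T\big)=\theta-\max_{A\in\mathcal D}x(A).$$
Over time, $U$ shrinks, $x\ge0$ is nondecreasing, and $\Gamma\le\theta$ is nonincreasing. From (2), $H(A)\ge\lambda/u[A]$. Every exploratory batch therefore starts with
$$q(u)T>\lambda\qquad\text{and}\qquad\Gamma>1. \tag{4}$$

**Lemma 3 (One-batch growth).** *Suppose that a batch other than the last leaves $U\ne\varnothing$ unchanged. For every list $A$ that meets $U$, with head $i$,*
$$x_i'\ \ge\ x_i+1+x(A^+)+\tfrac12\Gamma\,\mathbf 1\{U\subseteq A\}. \tag{5}$$

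*Proof.* Item $i$ remains unmeasured, so $\sqrt{u_i'N_i'}\le9K\sqrt\beta$. Also $u_i'\le1$. Multiplying (3) by $\sqrt{u_i'}$ and squaring gives $u_i'H(A)\,l[A^-]\le100K^2\beta$. All items of $A^-$ are measured, so Lemma 2 yields
$$u_i'\le\frac{200K^2\beta}{H(A)\,u[A^-]}. \tag{6}$$
Substituting $H(A)\ge\lambda/u[A]$ gives $u_i'\le u_i\,u[A^+]/g$. This proves (5) when $U\not\subseteq A$.

Now suppose $U\subseteq A$. For $l\le\varepsilon'\le u$, put $\rho:=\varepsilon'[U]/u[U]\le1$. Then $\varepsilon'[A]\le\rho\,u[A]$. By Lemma 2, every list $B$ satisfies $\varepsilon'[B]\ge\rho\,u[B]/2$, so $q(\varepsilon')\ge\rho\,q(u)/2$. The ratio in (2) is infinite if $\rho=0$. Otherwise it is at least
$$\frac{\lambda\sqrt{\rho\,q(u)T/2}}{\rho\,u[A]}\ge\frac{\lambda g^{\Gamma/2}}{\sqrt2\,u[A]}.$$
Substitution in (6) gives $u_i'\le u_i\,u[A^+]\,g^{-1-\Gamma/2}$. □

**Lemma 4 (A long period produces a stall).** *Let $k$ be a positive integer. If more than $(L+2)k+b$ exploratory batches start with the same nonempty $U$, then there is a $k$-stall of height $\theta$.*

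*Proof.* These batches are consecutive. Put $n:=(L+2)k+b$, number the first $n+1$ of them $0,\dots,n$, and denote their starting values by $x^m$ and $\Gamma^m$. Inequality (5) holds for each $m<n$. By (4), $x^m(A)<\theta$ for all $A$ and $m\le n$, and in particular $x_i^m<\theta$ for all $i$.

*Step 1: ordering the items.* Draw an edge $i\to j$ if some list has head $i$ and contains $j$ in its tail. Suppose there is a directed cycle, and let $a^m$ be the average of $x^m$ over it. By (5), $a^{m+1}\ge2a^m+1$. Then $a^b\ge2^b-1\ge2\theta-1>\theta$, a contradiction. The graph is therefore acyclic, and we can choose ranks $r(i)\in[L]$ with $r(i)>r(j)$ whenever $i\to j$.

*Step 2: choosing $B$.* Let $R$ be the set of heads of lists that contain $U$. If a list maximizing $x^m(\cdot)$ meets $R$, then (5) gives $\Gamma^{m+1}\le\Gamma^m/2$. Since $1<\Gamma\le\theta$, this cannot happen $b$ times. So for some $m_0\in\{2k,\dots,2k+b-1\}$, a list $B$ maximizing $x^{m_0}(\cdot)$ is disjoint from $R$.

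*Step 3: the stall.* Define
$$\xi:=\Gamma^{m_0},\qquad z_i:=x_i^{\,m_0+kr(i)},\qquad y_i:=x_i^{m_0}\mathbf 1\{i\notin R\}.$$
All time indices here are at most $n$. Thus $0\le y\le z\le x^n$, which gives (S2). Since $B$ avoids $R$, we have $y(B)=x^{m_0}(B)=\theta-\xi$, which gives (S3).

Let $A$ have head $i$. In each of the $k$ batches preceding batch $m_0+kr(i)$, every $j\in A^+$ already has $x_j\ge z_j$, because $r(j)<r(i)$. Summing (5) over these batches gives
$$z_i\ge x_i^{m_0}+k\big(1+z(A^+)\big).$$
If $i\notin R$, then $U\not\subseteq A$ and this is (S1). If $i\in R$, each of the first $m_0\ge2k$ batches raised $x_i$ by at least $\xi/2$. Hence $x_i^{m_0}\ge k\xi=y_i+k\xi$, and (S1) again follows. □

**Lemma 5 (All items measured).** *At most $b$ exploratory batches start with $U=\varnothing$.*

*Proof.* At the start of such a batch, define
$$w(A):=u[A]-l[A],\qquad \eta:=\max_{A\in\mathcal D}\big(w(A)-\Delta(A)\big)\ge0,\qquad \delta:=\sqrt{q/T}.$$
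Lemma 2 gives $w(A)\le\varepsilon[A]$, so $\eta\le q$. Together with (4), it also gives $qT\ge q(u)T/2\ge1$.

For $l\le\varepsilon'\le u$, we have $\varepsilon'[A]\le q+2\Delta(A)+\eta$ and $q(\varepsilon')\ge\max\{q-\eta,\,q/2\}$. Therefore
$$H(A)\ge\frac{\lambda\sqrt{qT}}{3(\Delta(A)+\eta)}. \tag{7}$$
An optimal list has allowance below $T$, so $\eta>\lambda\delta/3\ge g\delta$. Consequently,
$$1<\log_g(\eta/\delta)\le\theta/2. \tag{8}$$

Suppose the batch is not the last, and let $i\in A$. By $\mathcal E$, (3) and Lemma 2,
$$\sqrt{F_i'}\ge\sqrt{N_i'\varepsilon_i}-\sqrt\beta\ge\sqrt{H(A)\varepsilon[A]/2}-2\sqrt\beta .$$
Since $\sqrt{F_i'}\ge8\sqrt\beta$, it follows that $F_i'\ge H(A)\varepsilon[A]/4$. Write $\Delta=\Delta(A)$. Lemma 2 and (7) now give
$$w'(A)^2\le\frac{196K^2\beta\,\varepsilon[A]}{H(A)}\le\frac{(q+\Delta)(\Delta+\eta)}{\sqrt{qT}}\le\Delta^2+2\delta\Delta+\delta\eta\le\big(\Delta+\sqrt{\delta\eta}\big)^2,$$
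where the last two steps use $qT\ge1$ and $\delta\le\eta\le q$. Hence $\eta'\le\sqrt{\delta\eta}$. Each batch thus at least halves the quantity in (8), which proves the lemma. □

*Proof of Theorem 1.* Step 2 enforces the batch bound. On $\mathcal E$, the set $U$ takes at most $L$ nonempty values. Since $\Phi(\kappa)>\theta$, Lemmas 4 and 5 bound the number of exploratory batches by
$$L\big((L+2)\kappa+b\big)+b=\bar M-1 .$$
Thus, on $\mathcal E$, any list played in Step 2 has allowance at least $T$.

Taking $\varepsilon'=\varepsilon$ in (2) gives $H(A)\Delta(A)\le\lambda(1+\sqrt{qT})$ whenever $\Delta(A)>0$. Each block, and the final play in Step 2, therefore costs at most $\lambda(1+\sqrt{qT})+1$. There are at most $L\bar M$ of these. Adding $T\,\mathbb P(\mathcal E^c)\le1$ completes the proof. □

### A.3 Proof of Theorem 2: Batch-Count Lower Bounds

Pad the policy with empty batches so that it has exactly $M$.

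**Part (a).** Fix an $M$-stall of height $\theta=\Phi(M)$, and define $\gamma$ by $T=\gamma^{\theta+1/2}$. Put $c:=2\cdot4^KC$. The claim is equivalent to $\sqrt\gamma\le3cM|\mathcal D|$, so we may assume $\gamma\ge2$.

For $m=0,\dots,M$, define
$$x_i^m:=y_i+\tfrac mM(z_i-y_i)\quad(i\in U),\qquad x_j^m:=z_j\quad(j\notin U).$$
Then $y\le x^m\le z$. By (S1), every list $A$ with head $i$ satisfies
$$x_i^{m+1}\ge x_i^m+1+x^m(A^+)+\xi\mathbf 1\{U\subseteq A\}. \tag{9}$$

Let $\mathbb P_0$ be the law under the instance with $\varepsilon_i=0$ for $i\in U$ and $\varepsilon_j=\gamma^{-z_j}$ for $j\notin U$. Let $\mathcal G_m$ be the event that each $i\in U$ has at most $\gamma^{x_i^m}$ observations after batch $m$, including the free one. The event $\mathcal G_0$ always holds. Let $h_m(A)$ be the number of plays of $A$ in batch $m+1$. It is determined by the policy's randomness and the history through batch $m$.

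*Step 1: bounding the plays of each list.* Fix $m<M$ and $A\in\mathcal D$. Form an alternative instance by changing $\varepsilon_i$ to $\gamma^{-x_i^m}/2$ for each $i\in A\cap U$. Under $\mathbb P_0$, every observation of these items is a click. On $\mathcal G_m$, the likelihood ratio of the history through batch $m$, alternative against reference, is therefore
$$\prod_{i\in A\cap U}(1-\varepsilon_i)^{N_i}\ge\prod_{i\in A\cap U}(1-\varepsilon_iN_i)\ge2^{-K},$$
where $N_i$ is the observation count of $i$.

In the alternative instance, $\varepsilon[A]\ge2^{-K}\gamma^{-x^m(A)}$. If $U\not\subseteq A$, some item still never misses, so $q=0$. If $U\subseteq A$, then (S3) gives $qT\le\gamma^{-y(B)}T\le\gamma^{\xi+1/2}$. Applying the assumed guarantee to the alternative yields
$$\mathbb E_0[h_m(A)\mathbf 1_{\mathcal G_m}]\le4^KC\,\gamma^{x^m(A)}\big(1+\gamma^{\xi+1/2}\mathbf 1\{U\subseteq A\}\big). \tag{10}$$
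If $A$ meets $U$ and has head $i$, then (9) and (10) imply
$$\mathbb E_0[h_m(A)\mathbf 1_{\mathcal G_m}]\le c\,\gamma^{z(A^-)+x_i^{m+1}-1/2}. \tag{11}$$
Use (11) for lists that meet $U$, and (10) for the others. By (S2), every list satisfies
$$\mathbb E_0[h_m(A)\mathbf 1_{\mathcal G_m}]\le c\gamma^\theta=cT/\sqrt\gamma. \tag{12}$$

*Step 2: bounding the next observation counts.* Under $\mathbb P_0$, the head is the only item of $U$ that a play of $A$ can reveal. It is observed with probability $\gamma^{-z(A^-)}$. Suppose $i\in U$ heads $n_i$ lists. By (11), its number $Z_i$ of observations in batch $m+1$ satisfies
$$\mathbb E_0[Z_i\mathbf 1_{\mathcal G_m}]\le cn_i\gamma^{x_i^{m+1}-1/2}.$$
If $n_i=0$, the count of $i$ does not change. Otherwise (9) gives $\gamma^{x_i^m}\le\gamma^{x_i^{m+1}}/2$. On $\mathcal G_m$, item $i$ can then violate $\mathcal G_{m+1}$ only if $Z_i>\gamma^{x_i^{m+1}}/2$. Markov's inequality and $\sum_in_i\le|\mathcal D|$ give
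$$\mathbb P_0(\mathcal G_m\setminus\mathcal G_{m+1})\le2c|\mathcal D|/\sqrt\gamma .$$

*Step 3: filling the horizon.* Let $\mathcal G:=\bigcap_{m<M}\mathcal G_m$. Step 2 gives $\mathbb P_0(\mathcal G^c)\le2cM|\mathcal D|/\sqrt\gamma$. Since $\sum_{m<M}\sum_Ah_m(A)=T$, summing (12) gives $\mathbb P_0(\mathcal G)\le cM|\mathcal D|/\sqrt\gamma$. Adding the two bounds proves $\sqrt\gamma\le3cM|\mathcal D|$.

**Part (b).** Since $K<L$, some item $v$ is omitted by some list. Let $\mathbb Q_\delta$ be the law under $\varepsilon_v=1/2+\delta$ and $\varepsilon_j=1/2$ for $j\ne v$. If $\delta>0$, the lists containing $v$ have gap $2^{1-K}|\delta|$. If $\delta<0$, the other lists have this gap.

Put $G:=2^{K+7}M^2\Lambda$, $s_0:=1$ and $s_m:=G\sqrt{Ts_{m-1}}$. By induction, $1\le s_m\le G^2T^{1-2^{-m}}$. It therefore suffices to prove $s_M\ge T$.

Suppose $s_M<T$. Then there is a first index with $t_m>s_m$, and it equals some fixed $m\ge1$ with $\mathbb Q_0$-probability at least $1/M$. Split this event according to whether at least half of the first $t_m$ lists contain $v$. One part, $\mathcal J$, has probability at least $1/(2M)$. For a suitable sign of $\delta$, at least $s_m/2$ suboptimal lists are played on $\mathcal J$.

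On $\mathcal J$, batch $m$ is planned by round $s_{m-1}$. The event thus depends on at most $s_{m-1}+1\le2s_{m-1}$ outcomes of $v$, and on variables whose law does not depend on $\delta$. Take $|\delta|=1/(8M\sqrt{s_{m-1}})$. Pinsker's inequality and $\mathrm{kl}(1/2+\delta,1/2)\le4\delta^2$ give
$$\mathbb Q_\delta(\mathcal J)\ge\frac1{2M}-2|\delta|\sqrt{s_{m-1}}=\frac1{4M}.$$
The expected regret under $\mathbb Q_\delta$ is then at least
$$\frac1{4M}\cdot\frac{s_m}2\cdot\frac{2^{1-K}}{8M\sqrt{s_{m-1}}}=4\Lambda\sqrt T,$$
a contradiction. □

### A.4 Proof of Theorem 3: Classification

The range of $\Lambda$ gives $2\le\tau\le\log T$.

For the upper bound, take $g=\Lambda^{1/4}$, so that $\theta=4\tau$. By Lemma 1, $\kappa=\mathcal O(\tau^{1/d})$ if $d<\infty$, and $\kappa=\mathcal O(1)$ otherwise. Hence $\bar M=\mathcal O(\kappa+\log\tau)$ has the stated order. In particular, $\bar M=\mathcal O(\log T)$. The overhead in Theorem 1 is $\mathcal O(\Lambda^{1/4}\log^2T)$. This is at most $\Lambda$ for large $T$, because $\Lambda^{3/4}\ge\log^{9/4}T$.

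For the lower bound, consider an $M$-batch policy with overhead $\Lambda$. If $M>\log T$, then $M>\tau$ and we are done. Otherwise $M\le\Lambda$. The policy satisfies the hypothesis of Theorem 2(a) with $C=3\Lambda$, and that of Theorem 2(b). For large $T$, both $18\cdot4^K|\mathcal D|$ and $2^{K+7}$ are at most $\Lambda$. Taking logarithms gives
$$\tau\le3\big(2\Phi(M)+1\big)\qquad\text{and}\qquad\tau\le2^{M+3}.$$
The first inequality yields $M=\Omega(\tau^{1/d})$ when $d<\infty$. The second, with $M\ge1$, yields $M=\Omega(\log\tau)$ for every rule. □

### A.5 Proofs of Theorems 4 and 5: Computing the Degree

**Lemma 6 (Exchange).** *Suppose $\mathcal D$ contains an ordering of every $K$-set. In a $k$-stall with $k\ge2$, let $i$ be the head of a list that contains $U$. Then $i\notin B$, and no item of $B$ lies in the tail of any list with head $i$.*

*Proof.* By (S1), $z_i>y_i+2\xi$. If $i\in B$, then $z(B)>y(B)+\xi\ge\theta$, contradicting (S2). So $i\notin B$.

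Suppose $j\in B$ lies in the tail of a list with head $i$. Then $z_i\ge2z_j$ and $z_i>2\xi$, so $z_i>z_j+\xi$. Replacing $j$ by $i$ in $B$ gives a $K$-set whose $z$-sum exceeds $z(B)+\xi\ge\theta$. This again contradicts (S2). □

*Proof of Theorem 5.* We first construct stalls in cases 1 and 2, and then show that no lower ones exist.

*Case 1.* There are an item $v$ and $K$ other items, none of which can appear after $v$. Let $B$ be a permitted ordering of those $K$ items. Take $U=\{v\}$ and $\xi=0$. Set $y=k$ on $B$ and $z=k$ on $B\cup\{v\}$, with all other coordinates zero. Every tail of $v$ has $z$-sum zero, so this is a $k$-stall of height $Kk$. Hence $d=1$.

For the rest of the proof, $K\ge2$ and every item has fewer than $K$ predecessors. In particular, every chain has at most $K$ items.

*A stall in case 2.* Let $U$ consist of the chain and $2K-L$ successors of $v_p$. Then $|U|=K+1$, so no list contains $U$. A list omits only $p-1$ items, so it meets the chain, and its head is the $v_a$ of least index that it contains. Take $y=0$, $z_{v_a}=k(1+k)^{p-a}$, and $z=0$ elsewhere. Since
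$$1+\sum_{a'>a}z_{v_{a'}}=(1+k)^{p-a},$$
condition (S1) holds. Conditions (S2) and (S3) hold with $\theta=\xi=(1+k)^p$ and any $B$. Thus $\Phi(k)\le(1+k)^p$.

*The converse.* It remains to show that any $k$-stall with $k\ge2$ forces case 2 and has height at least $k^p$. We use the following observation.

(∗) Suppose a $K$-set $S$ contains $i\in U$ but no predecessor of $i$ that lies in $U$. List the predecessors of $i$ in $S$ first, then $i$, then the rest, ordering each group consistently with $\prec$. The result is a permitted list with head $i$. Its tail contains every other item of $S$ that is not a predecessor of $i$.

Suppose $|U|\le K$, and let $i$ be minimal in $U$. Applying (∗) to a set $S\supseteq U$ shows that $i$ heads a list containing $U$. By Lemma 6, $i\notin B$. Since $i$ has fewer than $K$ predecessors, some $j\in B$ is not one of them. Applying (∗) to a set containing $i$ and $j$ now contradicts Lemma 6. Hence $|U|\ge K+1$.

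Let $W$ consist of the items of $U$ that have at most $L-K=p-1$ predecessors in $U$. Take $i\in W$ and any $j\ne i$ with $j\not\prec i$. Some $K$-set contains both and avoids the predecessors of $i$ in $U$. By (∗) and (S1),
$$z_i\ge k(1+z_j). \tag{13}$$
Two incomparable items of $W$ would give $z_i>z_j>z_i$. So $W$ is a chain, and $|W|\le K$.

Let $v_1,v_2,\dots$ be a linear extension of $\prec$ on $U$. Its first $\min\{p,|U|\}$ items belong to $W$. Since $|U|>K\ge|W|$, we conclude that $p\le K$ and $v_1\prec\dots\prec v_p$. Condition (S1) gives $z_{v_p}\ge k$, and (13) then gives $\theta\ge z_{v_1}\ge k^p$.

Finally, suppose some item of $U\setminus\{v_1,\dots,v_p\}$ is not a successor of $v_p$, and let $w$ be minimal among such items. All its predecessors in $U$ lie in $\{v_1,\dots,v_{p-1}\}$, so $w\in W$. It comes after $v_p$ in the linear extension, so it is incomparable with $v_p$. This is impossible because $W$ is a chain. Thus $v_p$ has at least $|U|-p\ge2K-L$ successors, and case 2 holds. □

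*Proof of Theorem 4.* The rule $\mathcal D_{\rm fix}$ comes from a total order whose last item has $L-1\ge K$ predecessors. By Theorem 5, its degree is $1$.

Now let $K\ge2$ and $\mathcal D\supseteq\mathcal D_{\rm rot}$, and suppose a $2$-stall exists. For each $i\in U$ and each $j\ne i$, some list starts with $i$ and contains $j$. If $U$ has two items $i,j$, then (S1) gives $z_i>z_j>z_i$, which is impossible. If $U=\{i\}$, then $i$ heads a list containing $U$, and Lemma 6 excludes every item from $B$. Hence $\Phi(2)=\infty$. □
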